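# A short proof of the convex existence conditions for distributed $\mathscr H_2$ controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steentjes, Lazar and Van den Hof characterized, by linear matrix inequalities, when a network of linear discrete-time systems admits a distributed controller that passes a dissipativity test for an $\mathscr H_2$ bound. The graph is arbitrary, disturbances do not feed directly into the interconnection or measured outputs, and each controller channel has three times the dimension of the plant channel. The known proof rests on a quadratic elimination lemma and a spectral extension of the interconnection multipliers. We give a self-contained proof whose only tool is Sylvester's law of inertia. The closed-loop multiplier is a single $4\times4$ block matrix, affine in the decision variables, and the controller is read off from a subspace on which a quadratic form is negative. A two-node example shows that, for this test, the factor three cannot be lowered in general.

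## 1. Introduction

Large networks of dynamical systems, such as power grids, call for local controllers that communicate only with their neighbours. Dissipativity (Willems, 1972) suits the design of such controllers, because it splits a global requirement into one inequality per subsystem.

Langbort et al. (2004) used this idea to obtain linear matrix inequalities (LMIs) for distributed $\mathscr H_\infty$ control over an arbitrary graph. Van Horssen and Weiland (2016) treated discrete time, and Chen et al. (2019) gave bilinear conditions for the continuous-time $\mathscr H_2$ problem. Steentjes et al. (2020, Proposition 3.2) considered discrete-time subsystems without feedthrough from the disturbance to the interconnection and measured outputs. They showed that a set of LMIs is feasible exactly when some controller, with channels three times as large as those of the plant, passes a sufficient test for an $\mathscr H_2$ bound.

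For the central step, which is the passage between the LMIs and the controller, their proof refers to Langbort et al. (2004). That route has two substantial parts.

The first part extends a primal and a dual multiplier to a closed-loop multiplier with prescribed inertia. In Algorithm 3.6 of Steentjes et al. (2020), this requires the inverse of the dual multiplier and an eigendecomposition on every edge. The second part is the elimination lemma for quadratic matrix inequalities (Helmersson, 1999; Scherer, 2001). Its proof uses a dualization lemma, coordinate changes and a Schur complement; see Holicki and Scherer (2021, Appendix A). Rösinger and Scherer (2020) avoid elimination in a related gain-scheduling problem by lifting the plant and transforming the controller parameters, which leads to different LMIs.

In this paper we prove the full equivalence without invoking either part. An explicit matrix, valid for all pairs of multipliers, replaces the extension. Each implication then follows from one orthogonal splitting of a quadratic form.

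Several ideas are borrowed. The view of a controlled system as a subspace between the hidden behaviour and the plant behaviour is that of Willems and Trentelman (2002). Counting negative eigenvalues, and perturbing a subspace into a graph, also occur in proofs of the elimination lemma. The extension of the storage matrix is standard (Gahinet and Apkarian, 1994; Packard, 1994). The treatment of the scalar weights and of the trace follows Steentjes et al. (2020). To our knowledge, the affine multiplier of Lemma 2.2 and the example are new.

Section 2 introduces the network and two facts on inertia. Section 3 contains the proof, its decentralized variant and the resulting construction. The example is in Section 4, and Section 5 concludes.

### Basic nomenclature

We write $\operatorname{col}$ for vertical stacking, $\operatorname{diag}$ for a block-diagonal matrix, and $x^+$ for the value of $x$ at the next time step. The number of negative eigenvalues of a symmetric matrix $P$ is $\nu(P)$. It equals the largest dimension of a subspace on which $P$ is negative definite. A basis matrix of $\{0\}$ has no columns, and a definiteness condition on an empty matrix is void.

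## 2. Preliminaries

Consider subsystems $\mathcal P_i$, $i=1,\dots,L$, given by

$$
\begin{pmatrix}x_i^+\\ o_i\\ z_i\\ y_i\end{pmatrix}=
\begin{pmatrix}
A_i^{\rm TT}&A_i^{\rm TS}&B_i^{{\rm T}d}&B_i^{{\rm T}u}\\
A_i^{\rm ST}&A_i^{\rm SS}&B_i^{{\rm S}d}&B_i^{{\rm S}u}\\
C_i^{z\rm T}&C_i^{z\rm S}&D_i^{zd}&D_i^{zu}\\
C_i^{y\rm T}&C_i^{y\rm S}&D_i^{yd}&0
\end{pmatrix}
\begin{pmatrix}x_i\\ s_i\\ d_i\\ u_i\end{pmatrix}.\tag{1}
$$

Here $x_i\in\mathbb R^{k_i}$ is the state, $d_i\in\mathbb R^{f_i}$ the disturbance, $z_i$ the performance output, $u_i$ the control input and $y_i$ the measurement. The signals $o_i=\operatorname{col}_j o_{ij}$ and $s_i=\operatorname{col}_j s_{ij}$ couple the subsystems through $s_{ij}=o_{ji}\in\mathbb R^{n_{ij}}$. The integers $n_{ij}=n_{ji}\ge0$, with $n_{ii}=0$, specify the graph. We put $n_i:=\sum_j n_{ij}$.

Let $w_i:=\operatorname{col}(x_i,x_i^+,o_i,s_i,z_i,d_i)$ and

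$$
T_i:=\begin{pmatrix}
I&0&0\\ A_i^{\rm TT}&A_i^{\rm TS}&B_i^{{\rm T}d}\\
A_i^{\rm ST}&A_i^{\rm SS}&B_i^{{\rm S}d}\\ 0&I&0\\
C_i^{z\rm T}&C_i^{z\rm S}&D_i^{zd}\\ 0&0&I
\end{pmatrix},\qquad
S_i^\top:=\begin{pmatrix}
A_i^{\rm TT}&-I&0&A_i^{\rm TS}&0&B_i^{{\rm T}d}\\
A_i^{\rm ST}&0&-I&A_i^{\rm SS}&0&B_i^{{\rm S}d}\\
C_i^{z\rm T}&0&0&C_i^{z\rm S}&-I&D_i^{zd}
\end{pmatrix}.\tag{2}
$$

With $B_i:=\operatorname{col}(B_i^{{\rm T}u},B_i^{{\rm S}u},D_i^{zu})$, the first three rows of (1) read $S_i^\top w_i+B_iu_i=0$. For $u_i=0$ they give $w_i=T_i\operatorname{col}(x_i,s_i,d_i)$. Let $\Psi_i$ be a basis matrix of $\ker(C_i^{y\rm T}\ \ C_i^{y\rm S}\ \ D_i^{yd})$, and $\Phi_i$ one of $\ker B_i^\top$.

### 2.1 Multipliers and inertia

**Definition 2.1.** A family of symmetric matrices $Z_{ij}$, viewed as quadratic forms in $\operatorname{col}(o_{ij},s_{ij})$, is *neutral* if

$$Z_{ji}=-EZ_{ij}E\quad\text{for all } i,j,\tag{3}$$

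where $E=E^\top=E^{-1}$ exchanges the outgoing and incoming signals. The sum of these forms over $j$ is a form in $\operatorname{col}(o_i,s_i)$, whose matrix is denoted by $Z_i$.

Thus $Z_i$ equals $\operatorname{diag}_jZ_{ij}$ up to the order of the coordinates. By (3), the eigenvalues of $Z_{ji}$ are the negatives of those of $Z_{ij}$.

We use Sylvester's law as follows. Let $P$ be symmetric and nonsingular, let $K^\top PK$ be nonsingular, and let $K_\perp$ be a basis matrix of $\ker K^\top P$. Then $(K\ \ K_\perp)$ is square and nonsingular, and it transforms $P$ by congruence into $\operatorname{diag}(K^\top PK,\,K_\perp^\top PK_\perp)$. Hence the second block is nonsingular and

$$\nu(K_\perp^\top PK_\perp)=\nu(P)-\nu(K^\top PK).\tag{4}$$

The next lemma supplies the closed-loop multiplier.

**Lemma 2.2.** For all symmetric $Z,W\in\mathbb R^{r\times r}$, the matrix

$$
M(Z,W):=\begin{pmatrix}Z&Z&I&I\\ Z&Z&I&0\\ I&I&0&0\\ I&0&0&-W\end{pmatrix}\tag{5}
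$$

has $2r$ positive and $2r$ negative eigenvalues. Its upper-left $r\times r$ block is $Z$, and that of its inverse is $W$.

**Proof.** The quadratic form of $M(Z,W)$ at $\operatorname{col}(a,b,p,q)$ is $t_1^\top t_2+t_3^\top t_4$, where

$$t_1=q,\qquad t_2=2a-Wq,\qquad t_3=a+b,\qquad t_4=2p+Z(a+b).$$

These equations determine $q,a,b,p$ in turn, so they are a change of coordinates. The form $t_1^\top t_2+t_3^\top t_4$ has the stated inertia. Finally, $M(Z,W)\operatorname{col}(W,-W,0,I)=\operatorname{col}(I,0,0,0)$. ∎

## 3. Distributed $\mathscr H_2$ controller synthesis

A local controller $\mathcal C_i$, with state $\xi_i\in\mathbb R^{k_i}$, is specified by a matrix $\Theta_i$ through

$$c_i:=\operatorname{col}(\xi_i^+,o_i^{\mathcal C},u_i)=\Theta_i\operatorname{col}(\xi_i,s_i^{\mathcal C},y_i).\tag{6}$$

The controllers communicate through $s_{ij}^{\mathcal C}=o_{ji}^{\mathcal C}\in\mathbb R^{n_{ij}^{\mathcal C}}$, with $n_{ij}^{\mathcal C}=n_{ji}^{\mathcal C}$. Put $x_i^{\mathcal K}:=\operatorname{col}(x_i,\xi_i)$, $o_i^{\mathcal K}:=\operatorname{col}(o_i,o_i^{\mathcal C})$, $s_i^{\mathcal K}:=\operatorname{col}(s_i,s_i^{\mathcal C})$, and

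$$v_i:=\operatorname{col}(x_i^{\mathcal K},s_i^{\mathcal K},d_i),\qquad
w_i^{\mathcal K}:=\operatorname{col}\big(x_i^{\mathcal K},(x_i^{\mathcal K})^+,o_i^{\mathcal K},s_i^{\mathcal K},z_i,d_i\big).$$

The dimension of $v_i$ is $m_i:=2k_i+N_i+f_i$, where $N_i:=\sum_j(n_{ij}+n_{ij}^{\mathcal C})$.

The plant equations (1) alone define matrices $F_i,H_i,V_i$ such that

$$w_i^{\mathcal K}=F_iv_i+H_ic_i,\qquad \operatorname{col}(\xi_i,s_i^{\mathcal C},y_i)=V_iv_i$$

for all $v_i$ and $c_i$. Closing the loop with (6) gives

$$w_i^{\mathcal K}=T_i^{\mathcal K}v_i,\qquad T_i^{\mathcal K}:=F_i+H_i\Theta_iV_i.\tag{7}$$

Let $B_i^{\mathcal K}$ and $D_i^{\mathcal K}$ be the blocks of $T_i^{\mathcal K}$ that map $d_i$ to $(x_i^{\mathcal K})^+$ and to $z_i$.

A closed-loop multiplier $Z_{ij}^{\mathcal K}$ is a form in $\operatorname{col}(o_{ij},s_{ij},o_{ij}^{\mathcal C},s_{ij}^{\mathcal C})$. Definition 2.1 applies with $E$ exchanging the signals within both pairs, and yields a form $Z_i^{\mathcal K}$ in $\operatorname{col}(o_i^{\mathcal K},s_i^{\mathcal K})$. The closed-loop test asks for $\rho_i>0$, $X_i^{\mathcal K}\succ0$ and a neutral family $Z_{ij}^{\mathcal K}$ such that, with $P_i:=\operatorname{diag}(-X_i^{\mathcal K},X_i^{\mathcal K},Z_i^{\mathcal K},I,-\rho_iI)$,

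$$(T_i^{\mathcal K})^\top P_iT_i^{\mathcal K}\prec0\quad\text{for all } i,\tag{8}$$

$$\sum_{i=1}^L\operatorname{trace}\big((B_i^{\mathcal K})^\top X_i^{\mathcal K}B_i^{\mathcal K}+(D_i^{\mathcal K})^\top D_i^{\mathcal K}\big)<\gamma^2.\tag{9}$$

If no $d_i$ feeds directly into $o_i^{\mathcal K}$, this test guarantees well-posedness, stability and an $\mathscr H_2$ norm below $\gamma$ (Steentjes et al., 2020, Corollary 3.1). That fact motivates the test and is not used below.

### 3.1 Convex existence conditions

The following is the main result of Steentjes et al. (2020, Proposition 3.2). Appendix A matches the notation and records a misprint in their $S_i$.

**Proposition 3.1.** Suppose that $B_i^{{\rm S}d}=0$ and $D_i^{yd}=0$ for every $i$. Then (a) and (b) are equivalent.

**(a)** There are controllers (6) with $n_{ij}^{\mathcal C}=3n_{ij}$, scalars $\rho_i>0$, matrices $X_i^{\mathcal K}\succ0$ and a neutral family $Z_{ij}^{\mathcal K}$ that satisfy (8) and (9).

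**(b)** There are symmetric $X_i,Y_i$, scalars $\alpha_i,\beta_i>0$ and neutral families $Z_{ij}$, $W_{ij}$ such that, for all $i$,

$$\begin{pmatrix}X_i&I\\ I&Y_i\end{pmatrix}\succ0,\tag{10}$$

$$\Psi_i^\top T_i^\top\operatorname{diag}(-X_i,X_i,Z_i,I,-\alpha_iI)\,T_i\Psi_i\prec0,\tag{11}$$

$$\Phi_i^\top S_i^\top\operatorname{diag}(-Y_i,Y_i,W_i,I,-\beta_iI)\,S_i\Phi_i\succ0,\tag{12}$$

and

$$\sum_{i=1}^L\operatorname{trace}\big((B_i^{{\rm T}d})^\top X_iB_i^{{\rm T}d}+(D_i^{zd})^\top D_i^{zd}\big)<\gamma^2.\tag{13}$$

**Proof.** We drop the index $i$ when only one subsystem is involved. The *plant block* of a closed-loop matrix is its principal submatrix on the plant coordinates. Let $J$ pad $w$ with zeros in the controller coordinates, so that $w=J^\top w^{\mathcal K}$. Put

$$R:=JT\Psi,\qquad G:=JS\Phi.$$

Both matrices have full column rank, by the identity blocks in (2). We start with three observations.

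*First,* $Vv=0$ means that $\xi$, $s^{\mathcal C}$ and $y$ vanish. Padding $\Psi$ with zero rows therefore gives a basis matrix $\hat\Psi$ of $\ker V$. Moreover, $\operatorname{im}(F\ \ H)$ consists of all $w^{\mathcal K}$ whose plant part satisfies $S^\top w+Bu=0$ for some $u$, that is, $\Phi^\top S^\top w=0$. Hence, for every $\Theta$,

$$T^{\mathcal K}\hat\Psi=F\hat\Psi=R,\qquad \operatorname{im}(F\ \ H)=\ker G^\top.\tag{14}$$

In particular, $G^\top T^{\mathcal K}=0$ and $G^\top R=0$.

*Second,* suppose that

$$X,\ Z_{ij},\ Y,\ W_{ij}\quad\text{are the plant blocks of}\quad X^{\mathcal K},\ Z_{ij}^{\mathcal K},\ (X^{\mathcal K})^{-1},\ (Z_{ij}^{\mathcal K})^{-1}.\tag{15}$$

For $\alpha=\rho$ and $\beta=1/\rho$, the middle factors of (11) and (12) are then $J^\top PJ$ and $J^\top P^{-1}J$. So these two LMIs read

$$R^\top PR\prec0,\qquad G^\top P^{-1}G\succ0.\tag{16}$$

*Third,* since $D^{yd}=0$, the disturbance does not enter $c=\Theta Vv$. Thus $B^{\mathcal K}=\operatorname{col}(B^{{\rm T}d},0)$ and $D^{\mathcal K}=D^{zd}$. Under (15), inequalities (9) and (13) therefore coincide for every controller.

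**(a) ⇒ (b).** This part is valid for arbitrary dimensions $n_{ij}^{\mathcal C}$. By (8),

$$2k_i+\nu(Z_i^{\mathcal K})+f_i=\nu(P_i)\ge m_i,$$

so $\nu(Z_i^{\mathcal K})\ge N_i$ for all $i$. The matrix $\operatorname{diag}_iZ_i^{\mathcal K}$ has size $2\sum_iN_i$. By neutrality, it has as many positive as negative eigenvalues. It follows that it is nonsingular and that $\nu(Z_i^{\mathcal K})=N_i$ for all $i$. Hence each $P_i$ is nonsingular and $\nu(P_i)=m_i$.

Define $X,Z_{ij},Y,W_{ij}$ by (15), which gives (13). Both families are neutral, since (3) is preserved by inversion and by taking plant blocks.

The first inequality in (16) follows from (8) and $R=T^{\mathcal K}\hat\Psi$. For the second, apply (4) with $K=T^{\mathcal K}$. As $\nu(P)=m=\nu(K^\top PK)$, the matrix $P$ is positive definite on $\ker K^\top P$. The columns of $P^{-1}G$ are independent and lie in this kernel, so $G^\top P^{-1}G\succ0$. This proves (11) and (12).

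Finally, $Y^{-1}$ is the Schur complement of the controller block in $X^{\mathcal K}\succ0$, so $0\prec Y^{-1}\preceq X$. Replacing $Y$ by $Y+\varepsilon I$, with $\varepsilon>0$ small, gives (10) and preserves (12).

**(b) ⇒ (a).** *Step 1: the matrix $P$.* Put $\rho:=\max\{\alpha,1/\beta\}$. Raising $\alpha$ to $\rho$ and lowering $\beta$ to $1/\rho$ preserves (11) and (12). By (10), $\Delta:=X-Y^{-1}\succ0$. Set

$$X^{\mathcal K}:=\begin{pmatrix}X&\Delta\\ \Delta&\Delta\end{pmatrix},\qquad
Z_{ij}^{\mathcal K}:=M(Z_{ij},W_{ij}),\quad Z_{ji}^{\mathcal K}:=-EZ_{ij}^{\mathcal K}E\quad(i>j).\tag{17}$$

The multipliers have size $8n_{ij}$, as required for $n_{ij}^{\mathcal C}=3n_{ij}$. The Schur complement of the lower-right block of $X^{\mathcal K}$ is $Y^{-1}$. Hence $X^{\mathcal K}\succ0$, and its inverse has plant block $Y$.

By Lemma 2.2 and (3), relation (15) holds at both ends of every edge, and each closed-loop multiplier has $4n_{ij}$ eigenvalues of either sign. Consequently $P$ is nonsingular, $\nu(P)=m$, and (16) holds.

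*Step 2: a negative subspace.* Let $R$ have $h$ columns, and take $K:=(R\ \ P^{-1}G)$. Since $G^\top R=0$,

$$K^\top PK=\operatorname{diag}(R^\top PR,\ G^\top P^{-1}G).$$

By (16), this matrix is nonsingular and has $h$ negative eigenvalues. By (4), there is a matrix $Q$ with $m-h$ columns such that $Q^\top PQ\prec0$ and $K^\top PQ=0$. The last equation says that $R^\top PQ=0$ and $G^\top Q=0$. By (14), we can thus write $Q=FQ_v+HQ_c$, and

$$(R\ \ \ FQ_v+HQ_c)^\top P\,(R\ \ \ FQ_v+HQ_c)\prec0.\tag{18}$$

*Step 3: the controller.* The matrix $(\hat\Psi\ \ Q_v)$ is $m\times m$, and its first $h$ columns are independent. An arbitrarily small change of $Q_v$ makes it nonsingular, and preserves the strict inequality (18). Then $VQ_v$ has full column rank, because $\ker V=\operatorname{im}\hat\Psi$. Choose $\Theta$ with $\Theta VQ_v=Q_c$. By (7) and (14),

$$T^{\mathcal K}(\hat\Psi\ \ Q_v)=(R\ \ \ FQ_v+HQ_c).$$

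So (18) is (8) up to a nonsingular congruence. Inequality (9) holds by the third observation. ∎

**Remark 3.2.** The proof needs no assumption on the rank or inertia of $Z_{ij}$, $W_{ij}$ or $I-Z_{ij}W_{ij}$, and it never perturbs these multipliers. The hypothesis $B_i^{{\rm S}d}=0$ serves only to interpret (8) and (9) as a norm bound.

### 3.2 Decentralized existence conditions

The same argument covers controllers that do not communicate, when the multipliers are prescribed.

**Corollary 3.3.** Suppose that $B_i^{{\rm S}d}=0$ and $D_i^{yd}=0$ for every $i$, and fix a neutral family $Z_{ij}$. The following are equivalent:

- Some controllers with $n_{ij}^{\mathcal C}=0$, scalars $\rho_i>0$ and matrices $X_i^{\mathcal K}\succ0$ satisfy (8) and (9) with $Z_{ij}^{\mathcal K}=Z_{ij}$.
- Every $Z_i$ is nonsingular with $\nu(Z_i)=n_i$, and (10)–(13) are feasible with these $Z_{ij}$ and with $W_{ij}=Z_{ij}^{-1}$.

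**Proof.** Necessity is the proof of (a) ⇒ (b) with $N_i=n_i$. For sufficiency, take $Z_{ij}^{\mathcal K}:=Z_{ij}$ in Step 1. Then (15) holds and $\nu(P)=m$, so Steps 2 and 3 apply. ∎

**Remark 3.4.** This is Proposition 3.4 of Steentjes et al. (2020), with the condition $\nu(Z_i)=n_i$ added. Section 4 shows that this condition cannot be omitted.

### 3.3 Controller construction

**Algorithm 3.5.** Under the hypotheses of Proposition 3.1, take a solution of (10)–(13) and do the following at each node.

1. Put $\rho=\max\{\alpha,1/\beta\}$ and assemble $P$ from (17).
2. Compute a basis matrix $K_\perp$ of $\ker\operatorname{col}(R^\top P,G^\top)$. Put $Q=K_\perp U$, where the columns of $U$ are orthonormal eigenvectors for the negative eigenvalues of $K_\perp^\top PK_\perp$.
3. Solve $FQ_v+HQ_c=Q$. If $(\hat\Psi\ \ Q_v)$ is singular, perturb $Q_v$ as in Step 3. Return $\Theta=Q_c(VQ_v)^\dagger$, where $\dagger$ denotes the pseudoinverse.

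No multiplier has to be inverted or factorized.

## 4. Numerical example

Take $L=2$ and $n_{12}=1$. The first subsystem has $x_1,d_1\in\mathbb R^2$ and no actuation:

$$x_1^+=\begin{pmatrix}2&0\\0&0\end{pmatrix}x_1+\begin{pmatrix}1\\0\end{pmatrix}s_1+d_1,\qquad o_1=(0\ \ 2)\,x_1,\qquad z_1=0,\qquad y_1=\operatorname{col}(x_1,s_1).$$

The second has $x_2\in\mathbb R$, $z_2\in\mathbb R^2$, $u_2\in\mathbb R^4$ and no measurement:

$$\operatorname{col}(x_2^+,o_2,z_2)=\operatorname{col}(x_2,x_2,x_2,s_2)+u_2,\qquad y_2=0.$$

Write $Z:=Z_{12}$ and $W:=W_{12}$. Condition (11) reduces to $X_1\prec\alpha_1I$ and $Z\succ I$, and (13) reduces to $\operatorname{trace}X_1<\gamma^2$. Condition (12) is void at node 2. At node 1 it requires

$$\lambda^\top(Y_1-\beta_1I)\lambda-4\begin{pmatrix}\lambda_1\\ \mu\end{pmatrix}^{\!\top}Y_1\begin{pmatrix}\lambda_1\\ \mu\end{pmatrix}+\begin{pmatrix}-\mu\\ \lambda_1\end{pmatrix}^{\!\top}W\begin{pmatrix}-\mu\\ \lambda_1\end{pmatrix}>0\tag{19}$$

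for all nonzero $(\lambda,\mu)\in\mathbb R^2\times\mathbb R$.

*The factor three is sharp.* For $\gamma=1$, the LMIs are solved by

$$X_1=\tfrac13I,\quad Y_1=4I,\quad X_2=Y_2=2,\quad Z=2I,\quad W=17I,\quad \alpha_i=\beta_i=1.$$

So a controller with $n_{12}^{\mathcal C}=3$ passes the test (8), (9).

Now suppose that a controller with some dimension $n_{12}^{\mathcal C}$ passes the test. Take the LMI solution constructed in the proof of (a) ⇒ (b). From $\operatorname{trace}X_1<1$ and (10) we get $Y_1\succ I$. Setting $\mu=\lambda_2$ in (19) then gives $W\succ3I$. With $J_0:=\operatorname{col}(I_2,0)$ and $K:=(J_0\ \ (Z_{12}^{\mathcal K})^{-1}J_0)$, and since $Z\succ I$,

$$K^\top Z_{12}^{\mathcal K}K=\begin{pmatrix}Z&I\\ I&W\end{pmatrix}\succ0.$$

Thus $Z_{12}^{\mathcal K}$ has at least four positive eigenvalues. By the count in that proof, it has exactly $1+n_{12}^{\mathcal C}$. Hence $n_{12}^{\mathcal C}\ge3$. This lower bound concerns controllers that pass the test, and says nothing about other controllers that achieve the norm bound.

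*The inertia condition in Corollary 3.3 is needed.* For $\gamma=5$, $Z=2I$ and $W=Z^{-1}$, the LMIs are solved by $X_1=11I$, $Y_1=\frac1{10}I$, $\alpha_1=12$ and $\beta_1=\frac1{20}$, with the same values as above at node 2. However, $\nu(Z_1)=0\ne n_1$. So no decentralized controller satisfies (8) with these multipliers.

## 5. Conclusions

For subsystems with $B_i^{{\rm S}d}=0$ and $D_i^{yd}=0$, the equivalence between the distributed $\mathscr H_2$ synthesis LMIs and the closed-loop dissipativity test follows from the matrix (5) and Sylvester's law of inertia. The proof also constructs the controller and identifies the inertia condition needed for decentralized control with fixed multipliers. The example shows that the equivalence fails in general if the factor three in $n_{ij}^{\mathcal C}=3n_{ij}$ is reduced.

## Appendix A. Correspondence with the original statement

Steentjes et al. (2020) parametrize a neutral family by symmetric blocks $X_{ij}^{11}$ and, for $i>j$, arbitrary blocks $X_{ij}^{12}$:

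$$Z_{ij}=\begin{pmatrix}-X_{ij}^{11}&-X_{ij}^{12}\\ -(X_{ij}^{12})^\top&X_{ji}^{11}\end{pmatrix},\qquad
Z_{ji}=\begin{pmatrix}-X_{ji}^{11}&(X_{ij}^{12})^\top\\ X_{ij}^{12}&X_{ij}^{11}\end{pmatrix}.$$

These are exactly the symmetric solutions of (3). Their blocks $(X_{ij}^{\bullet})_{\mathcal P}$, $(Y_{ij}^{\bullet})_{\mathcal P}$ and $(X_{ij}^{\bullet})_{\mathcal K}$ give our $Z_{ij}$, $W_{ij}$ and, after reordering the coordinates, $Z_{ij}^{\mathcal K}$.

The $(4,3)$ block of their $S_i$ is printed as $(B_i^{{\rm S}d})^\top$, which in general has the wrong size. The intended block is $(C_i^{z\rm S})^\top$, as in (2). It is the only choice for which $S_i^\top T_i=0$.
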